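# A Short Proof of Exact Recovery for Unlabeled Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In unlabeled linear regression, the responses are observed after an unknown permutation. Zhang and Li (2020) proved that a single linear assignment recovers this permutation when $\log(\mathsf{SNR})\gtrsim \log n/\rho+\log\log n$, where $\rho$ is the stable rank of the coefficient matrix. We give a short, self-contained proof of their theorem. It uses one Gaussian moment generating function and one rotation by 45 degrees. It needs no matrix concentration, no Hanson–Wright inequality, and no decomposition of the permutation. The same argument removes the $\log\log n$ term and shows that $n\gtrsim p$ samples suffice when $\rho\gtrsim\log n$.

## 1. Introduction

We consider the regression model

$$\mathbf Y=\mathbf\Pi^\natural\mathbf X\mathbf B^\natural+\mathbf W. \tag{1}$$

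The design $\mathbf X\in\mathbb R^{n\times p}$ and the responses $\mathbf Y\in\mathbb R^{n\times m}$ are observed. The permutation matrix $\mathbf\Pi^\natural$, the coefficients $\mathbf B^\natural\in\mathbb R^{p\times m}$ and the noise $\mathbf W$ are not. The task is to find $\mathbf\Pi^\natural$.

Questions of this kind go back to DeGroot et al. (1971). For $m=1$, Unnikrishnan et al. (2015) studied identifiability without noise, and Pananjady et al. (2018) showed that exact recovery needs a *signal-to-noise ratio* (SNR) polynomial in $n$. For $m>1$, Zhang et al. (2019) and Slawski et al. (2020) found that the requirement falls as the stable rank of $\mathbf B^\natural$ grows.

Zhang and Li (2020) obtained this gain with a one-step estimator. The proof of their main result, Theorem 2, passes through six lemmas. It uses the matrix Bernstein and Hanson–Wright inequalities, norm bounds for Gaussian matrices, the small-ball estimate of Latała et al. (2007), a partition of the permuted indices into three classes, and a leave-one-out construction.

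The closest later work is Zhang and Li (2023a), which lowers the sample size and allows sub-Gaussian designs by refining the leave-one-out method. Zhang and Li (2023b) apply such a refinement to a greedy estimator.

### 1.1. Summary of contributions

Firstly, we reprove Theorem 2 of Zhang and Li (2020) in full (Corollary 2). The proof has two short lemmas. It assumes only basic properties of Gaussian vectors and the inequalities of Markov, Jensen, Minkowski and Hölder.

Secondly, the proof gives one explicit error bound that holds for all parameter values (Theorem 1). This bound weakens the original conditions on the SNR, the sample size and the number of permuted rows.

### 1.2. Notations

The rows of $\mathbf X,\mathbf Y,\mathbf W$, viewed as column vectors, are $x_i,y_i,w_i$. A permutation matrix $\mathbf\Pi$ corresponds to the map $\pi$ with $\Pi_{i,\pi(i)}=1$. We put

$$h=\#\{i:\pi^\natural(i)\ne i\},\qquad \mathsf{SNR}=\frac{\|\mathbf B^\natural\|_{\mathrm F}^2}{m\sigma^2},\qquad \rho=\frac{\|\mathbf B^\natural\|_{\mathrm F}^2}{\|\mathbf B^\natural\|_{\mathrm{OP}}^2},$$

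where $\sigma^2$ is the noise variance. The stable rank is at most the rank, so

$$1\le\rho\le\min(p,m). \tag{2}$$

The Euclidean norm is $\|\cdot\|$, and $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$ for a random vector $\xi$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 1.3. Outline

Section 2 recalls the estimator and explains the ideas of the proof. Section 3 states the error bound and deduces the theorem of Zhang and Li. Section 4 concludes. Appendix A contains the complete proof of the error bound.

## 2. Estimator Description

The assumptions are those of Zhang and Li (2020). In Eq. (1), $\mathbf\Pi^\natural$ and $\mathbf B^\natural\neq\mathbf 0$ are fixed. The entries $X_{ij}\sim\mathcal N(0,1)$ and $W_{ij}\sim\mathcal N(0,\sigma^2)$ are all independent.

> **Algorithm 1** (Zhang and Li, 2020).
>
> **Input:** $\mathbf X$ and $\mathbf Y$.
>
> **Output:** the permutation matrix
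> $$\widehat{\mathbf\Pi}=\operatorname{argmax}_{\mathbf\Pi}\ \langle\mathbf\Pi,\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top\rangle, \tag{3}$$
> and the least-squares fit of $\widehat{\mathbf\Pi}^\top\mathbf Y$ on $\mathbf X$.

We count a tie in Eq. (3) as an error.

### 2.1. The estimator as a matching

For $h<n$, define the signal points and their estimates by

$$z_j=\mathbf B^{\natural\top}x_j,\qquad \widehat z_j=\frac{\mathbf Y^\top\mathbf X x_j}{n-h}.$$

Then $y_i=z_{\pi^\natural(i)}+w_i$, and the objective in Eq. (3) equals $(n-h)\sum_i\langle y_i,\widehat z_{\pi(i)}\rangle$. Since $\sum_i\|\widehat z_{\pi(i)}\|^2$ does not depend on $\pi$,

$$\widehat\pi=\operatorname{argmin}_\pi\sum_i\|y_i-\widehat z_{\pi(i)}\|^2. \tag{4}$$

Recovery is therefore exact when the points $z_j$ are far apart compared with the errors $w_i$ and $\widehat z_j-z_j$. This reduction is standard (Collier and Dalalyan, 2016; Slawski et al., 2020; Zhang and Li, 2020). The difficulty is to bound $\widehat z_j-z_j$, a cubic polynomial in Gaussian variables whose terms are linked through $\pi^\natural$.

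### 2.2. Insights behind the proof

*Use moments of order $\rho$.* By Eq. (2), every Gaussian vector in the problem has its variance spread over at least $\rho$ directions. Its moments up to order $3\rho$ are then comparable with its second moment, so Hölder's inequality bounds a product of three such norms whatever their dependence. The computation that gives these moments also shows that the $z_j$ are far apart.

*Decouple $\mathbf X$ from $\mathbf Y$ as a whole.* We do not split $\mathbf Y^\top\mathbf X$ into fixed rows, permuted rows and noise. The pair $(\mathbf X,\mathbf Y)$ is jointly Gaussian, so one rotation replaces the centered product by $\mathbf Y^\top\mathbf X'$, with $\mathbf X'$ independent of $\mathbf Y$. The permutation then plays no further role, because the rows of $\mathbf Y$ are i.i.d. for every $\pi^\natural$.

The tools are classical. The rotation is the usual device for decoupling Gaussian chaos (see Pisier, 1986; Arcones and Giné, 1993). Lemma 1 is a Chernoff computation, and its first part is a special case of the small-ball estimate of Latała et al. (2007). Setting one summand aside in Lemma 2 is a simple form of the leave-one-out idea used by Zhang and Li. Our contribution is the way these tools are combined.

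## 3. Multiple Observations Model

**Theorem 1** *Let $h<n$ and put*

$$\varepsilon=\frac1{\mathsf{SNR}}+\frac{np}{(n-h)^2}.$$

*Then*

$$\mathbb P(\widehat{\mathbf\Pi}\ne\mathbf\Pi^\natural)\le n^2\big(16\,\varepsilon^{1/4}\big)^{\rho}. \tag{5}$$

*In particular, the error probability is at most $1/n$ if $h\le n/4$ and*

$$\min(\mathsf{SNR},\ n/p)\ge 2^{18}\,n^{12/\rho}. \tag{6}$$

The proof is in Appendix A. We now deduce the theorem of Zhang and Li. Their statement leaves the constants in the conditions on $\rho$ and $\mathsf{SNR}$ unspecified, and we supply explicit values.

**Corollary 2 (Theorem 2 in Zhang and Li (2020))** *Suppose that $n\gtrsim p^4(\log n)^6(\log p)^4$, $\rho\ge18$, $h\le n/4$, and*

$$\log(\mathsf{SNR})\ge\frac{12\log n}{\rho}+\log\log n.$$

*Then $\mathbb P(\widehat{\mathbf\Pi}\ne\mathbf\Pi^\natural)\le 1/n$ for all sufficiently large $n$. In particular, it is at most*

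$$c_0e^{-((\log n)^4\wedge(\log n)^2\rho)}+c_1ne^{-c_2m}+c_3ne^{-c_4n}+c_5e^{-p}+c_6p^{-2},$$

*with $c_6=1$ and any positive $c_0,\dots,c_5$.*

**Proof** Since $p\ge\rho\ge18$, the first hypothesis gives $n\ge p^4$ for large $n$. As $12/\rho\le2/3$, we get

$$n/p\ge n^{3/4}\ge n^{1/12}\,n^{12/\rho},\qquad \mathsf{SNR}\ge(\log n)\,n^{12/\rho}.$$

Hence Eq. (6) holds for large $n$, and the error probability is at most $1/n\le p^{-2}$. ∎

**Remark 3** Remark 3 of Zhang and Li (2020) relaxes the sample size in special cases, at best to $p^{3/2}$ times logarithmic factors. If $n\ge p^{3/2}$, then $n/p\ge n^{1/3}$. So for large $n$ this sample size meets Eq. (6) as soon as $\rho\ge37$, for every $h\le n/4$.

### 3.1. Tightness of the bound

Theorem 1 of Zhang et al. (2019) states that every estimator has worst-case error probability at least $1/2$ over a set $\mathcal H$ of permutations if

$$\log\det(\mathbf I+\mathbf B^{\natural\top}\mathbf B^\natural/\sigma^2)<(\log|\mathcal H|-2)/n.$$

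Let $\mathcal H$ consist of the permutations with $h\le n/4$, so that $|\mathcal H|\ge\lfloor n/4\rfloor!$, and let $\mathbf B^{\natural\top}\mathbf B^\natural$ be a multiple of $\mathbf I_m$. Then recovery requires $\log(1+\mathsf{SNR})\gtrsim\log n/\rho$. The SNR condition in Eq. (6) has this order whenever $\rho\lesssim\log n$. The original condition has it when $\rho\lesssim\log n/\log\log n$.

We have not optimized the constants. For comparison, when $\mathbf B^\natural=\mathbf I$ is known and $\rho=o(\log n)$, the maximum likelihood estimator has SNR threshold $n^{4/\rho}$ (Kunisky and Niles-Weed, 2022).

### 3.2. Benefits from a large stable rank

When $\rho\gtrsim\log n$, the right side of Eq. (6) is bounded. It then suffices that $\mathsf{SNR}$ and $n/p$ exceed a constant. In this regime, Theorem 1 confirms the expectation in Remark 4 of Zhang and Li (2020) that $n$ can be proportional to $p$. Eq. (5) also allows all but a constant multiple of $\sqrt{np}$ rows to be permuted. Table 1 compares the guarantees.

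*Table 1.* Sufficient conditions for Algorithm 1 when $\rho\gg\log n$. The second row also covers sub-Gaussian designs.

| | Sample size | SNR | Permuted rows |
|---|---|---|---|
| Zhang and Li (2020), Theorem 2 | $n\gtrsim p^4\log^6n\log^4p$ | polylogarithmic | $h\le n/4$ |
| Zhang and Li (2023a) | $n\gg p\log^5 n$ | polylogarithmic; constant if $\rho\gg\log^4n$ | $h\le cn$ |
| Theorem 1 | $n\gtrsim p$ | constant | $n-h\gtrsim\sqrt{np}$ |

## 4. Conclusion

The recovery guarantee for the one-step estimator follows from Gaussian decoupling and moment bounds whose order is the stable rank. This argument is shorter than the original one and gives a stronger result. It relies on the Gaussian assumption of the original theorem, so it does not replace the sub-Gaussian analysis of Zhang and Li (2023a).

## A. Appendix for Section 3

### A.1. Notations

Rescaling $\mathbf Y$ changes none of $\widehat{\mathbf\Pi}$, $\rho$ and $\mathsf{SNR}$, so we take $\|\mathbf B^\natural\|_{\mathrm F}=1$. Eq. (5) is trivial unless $\varepsilon<2^{-16}$. Both $m\sigma^2$ and $p/n$ are at most $\varepsilon$, so we may assume $m\sigma^2\le1$, $p<n$ and $n\ge3$.

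Call a centered Gaussian vector *spread* if its covariance $\mathbf\Sigma$ satisfies

$$\rho\,\|\mathbf\Sigma\|_{\mathrm{OP}}\le\operatorname{tr}\mathbf\Sigma.$$

This inequality holds for $\mathbf B^{\natural\top}\mathbf B^\natural$ and for $\mathbf I_d$ with $d\ge\rho$, and it is preserved by nonnegative linear combinations. By Eq. (2), the following vectors are therefore spread:

- standard Gaussian vectors in $\mathbb R^p$ and in $\mathbb R^{n-1}$;
- $w_i$, with $\mathbb E\|w_i\|^2=m\sigma^2\le\varepsilon$;
- $z_j-z_k$ for $j\ne k$, with $\mathbb E\|z_j-z_k\|^2=2$;
- $y_i$, with $\mathbb E\|y_i\|^2=1+m\sigma^2\le2$.

### A.2. Proof of Theorem 1

**Step I.** Let $\delta=3\varepsilon^{1/4}$, and suppose that

$$\min_{j\ne k}\|z_j-z_k\|\ge4\delta,\qquad\max_i\|w_i\|<\delta,\qquad\max_j\|\widehat z_j-z_j\|<\delta. \tag{7}$$

For every $i$ and every $j\ne\pi^\natural(i)$, the triangle inequality gives

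$$\|y_i-\widehat z_{\pi^\natural(i)}\|<2\delta<\|y_i-\widehat z_j\|.$$

So $\pi^\natural$ is the unique minimizer in Eq. (4).

**Step II.** Lemmas 1 and 2 below give

$$\mathbb P(\|z_j-z_k\|<4\delta)\le(\sqrt{8e}\,\delta)^\rho\le(5\delta)^\rho,\qquad\|w_i\|_{L^\rho}\le2\sqrt\varepsilon,\qquad\|\widehat z_j-z_j\|_{L^\rho}\le46\sqrt\varepsilon.$$

By the union bound and Markov's inequality, Eq. (7) fails with probability at most

$$\binom n2(5\delta)^\rho+2n\Big(\frac{46\sqrt\varepsilon}{\delta}\Big)^\rho\le\Big(\binom n2+2n\Big)\big(16\varepsilon^{1/4}\big)^\rho\le n^2\big(16\varepsilon^{1/4}\big)^\rho.$$

This proves Eq. (5). If $h\le n/4$ and Eq. (6) holds, then $\varepsilon\le1/\mathsf{SNR}+2p/n\le2^{-16}n^{-12/\rho}$, and the bound is at most $1/n$. ∎

### A.3. Supporting Lemmas for Theorem 1

**Lemma 1** *Let $\xi$ be spread, and let $s=\|\xi\|_{L^2}$. Then*

$$\text{(i)}\ \ \mathbb P(\|\xi\|<ts)\le(\sqrt e\,t)^\rho\ \text{ for all }t>0,\qquad\qquad\text{(ii)}\ \ \|\xi\|_{L^{3\rho}}\le2s.$$

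**Proof** The case $s=0$ is trivial. Otherwise rescale so that $s^2=\rho$. The eigenvalues $\lambda_k$ of the covariance then lie in $[0,1]$ and sum to $\rho$. For every $a>0$, the weighted AM–GM inequality $1-\lambda_k+\lambda_ka\ge a^{\lambda_k}$ gives

$$\mathbb E\,e^{(1-a)\|\xi\|^2/2}=\prod_k(1-\lambda_k+\lambda_ka)^{-1/2}\le a^{-\rho/2}. \tag{8}$$

(i) We may assume $t<1$. Take $a=t^{-2}$. When $\|\xi\|^2<t^2\rho$, the exponential in Eq. (8) is at least $e^{-\rho/2}$. Markov's inequality bounds the probability of this event by $e^{\rho/2}t^\rho$.

(ii) Apply $v\le e^{v-1}$ to $v=\|\xi\|^2/(6\rho)$, raise to the power $3\rho/2$, and use Eq. (8) with $a=1/2$:

$$\mathbb E\|\xi\|^{3\rho}\le(6\rho/e)^{3\rho/2}\,\mathbb E\,e^{\|\xi\|^2/4}\le\big(2^{1/3}\cdot6\rho/e\big)^{3\rho/2}\le(4\rho)^{3\rho/2}.\qquad∎$$

**Lemma 2** *For every $j$, we have $\|\widehat z_j-z_j\|_{L^\rho}\le46\sqrt{np}/(n-h)$.*

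**Proof** ***Phase I: decoupling.*** Let $\mathbf Z'=(\mathbf X',\mathbf Y')$ be an independent copy of $\mathbf Z=(\mathbf X,\mathbf Y)$, and put $u=(x_j+x_j')/\sqrt2\sim\mathcal N(0,\mathbf I_p)$. The mean of $y_ix_i^\top$ is $\mathbf B^{\natural\top}$ if $\pi^\natural(i)=i$ and zero otherwise. Hence $\mathbb E\,\mathbf Y^\top\mathbf X=(n-h)\mathbf B^{\natural\top}$, and

$$(n-h)(\widehat z_j-z_j)=\mathbb E\big[(\mathbf Y^\top\mathbf X-\mathbf Y'^\top\mathbf X')\,x_j\ \big|\ \mathbf Z\big].$$

It follows that

$$\begin{aligned}
(n-h)\|\widehat z_j-z_j\|_{L^\rho}
&\overset{①}{\le}\big\|(\mathbf Y^\top\mathbf X-\mathbf Y'^\top\mathbf X')\,x_j\big\|_{L^\rho}\\
&\overset{②}{=}\big\|(\mathbf Y^\top\mathbf X'+\mathbf Y'^\top\mathbf X)\,u\big\|_{L^\rho}
\overset{③}{\le}2\,\big\|\mathbf Y^\top\mathbf X'u\big\|_{L^\rho}.
\end{aligned}\tag{9}$$

Here ① is Jensen's inequality. In ② we replace $(\mathbf Z,\mathbf Z')$ by $\big(\frac{\mathbf Z+\mathbf Z'}{\sqrt2},\frac{\mathbf Z-\mathbf Z'}{\sqrt2}\big)$, which has the same law because $\mathbf Z$ is centered and jointly Gaussian. In ③ we use the triangle inequality and the exchange $\mathbf Z\leftrightarrow\mathbf Z'$, which fixes $u$ and swaps the two terms.

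***Phase II: bounding the decoupled term.*** The rows $x_i'$ with $i\ne j$ are independent of $(\mathbf Y,u)$. So the numbers $g_i=\langle x_i',u\rangle/\|u\|$, $i\ne j$, form a standard Gaussian vector $g\in\mathbb R^{n-1}$ independent of $(\mathbf Y,u)$.

Put $\bar y=\sum_{i\ne j}g_iy_i/\|g\|$. The $y_i$ are i.i.d. centered Gaussian vectors, because $\pi^\natural$ is a bijection. Conditioning on $g$ therefore shows that $\bar y$ has the same law as $y_j$. Now

$$\mathbf Y^\top\mathbf X'u=\sum_i\langle x_i',u\rangle\,y_i=\langle x_j',u\rangle\,y_j+\|u\|\,\|g\|\,\bar y.$$

The norm of each term is at most a product of three norms of spread vectors. Hölder's inequality and Lemma 1(ii) give

$$\begin{aligned}
\big\|\mathbf Y^\top\mathbf X'u\big\|_{L^\rho}
&\le\|u\|_{L^{3\rho}}\big(\|x_j'\|_{L^{3\rho}}+\|g\|_{L^{3\rho}}\big)\|y_j\|_{L^{3\rho}}\\
&\le2\sqrt p\,\big(2\sqrt p+2\sqrt n\big)\,2\sqrt2\ \le\ 23\sqrt{np},
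\end{aligned}$$

where the last step uses $p<n$. Substituting this in Eq. (9) proves the lemma. ∎
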